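# POLYNOMIAL CONVERGENCE OF AN ANNEALED JACOBI ALGORITHM FOR THE GENERALIZED SCHUR DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer, De Moor, and Vandewalle compute the canonical decomposition of a tensor by triangularizing its slices with Jacobi rotations. They left open whether this iteration can be trapped. We show that with real rotations it can, for every size $R\geqslant3$. We then prove that an annealed version, with random complex rotations, converges on every matrix pencil. For any complex $(R\times R)$ pencil of unit norm, regular or singular, $O(R^{12}\epsilon^{-2})$ steps reduce the norm of the strictly lower triangular part to $\epsilon$ with probability at least $3/4$. The same holds for the Schur decomposition of any matrix. For any number of slices, we obtain the simultaneous decomposition of a tensor with two nonsingular factor matrices and no collinear columns in the third. Here the number of steps is polynomial in a condition number, and the admissible noise is inverse polynomial in it. Finally, we show that a complex polynomial model with dense image has no spurious local minima in least squares, for almost all data. This covers pencils, and the canonical decomposition at or above the generic rank. Exact arithmetic and exact sampling are assumed throughout.

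**Key words.** multilinear algebra, canonical decomposition, generalized Schur decomposition, Jacobi algorithm, simulated annealing, local minima

**AMS subject classifications.** 15A18, 15A69, 65F15, 65C05

## 1. Introduction.

A Jacobi algorithm computes a matrix decomposition by working on two rows and two columns at a time. For a Hermitian matrix its convergence is elementary, because each rotation removes the weight of one pivot from the off-diagonal norm. Triangularization is different. A rotation in the plane $(i,j)$ also moves weight between the upper and the lower triangle, and it may happen that no rotation helps.

*Example* 1. Consider the cyclic shift

$$\mathbf V=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix},$$

whose strictly lower triangular part has squared norm 1. A similarity by a rotation over an angle $\alpha$, in any of the three coordinate planes, changes this value to $1+\sin^4\alpha$. Hence descent stops at once, although $\mathbf V$ is unitary and its eigenvalues are well separated.

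The problem matters for tensors because of the work of De Lathauwer, De Moor, and Vandewalle [6]. They reduced an important case of the canonical decomposition (CANDECOMP) to a simultaneous generalized Schur decomposition (SGSD) and gave a two-sided Jacobi algorithm for the latter. In [6, section 7.2] they report that it never ended in a local optimum in their unsymmetric experiments, and they point out that a proof is missing.

Section 2 reviews earlier work and presents an annealed Jacobi algorithm. In section 3 we relate its distributions to Gaussian perturbations of the data. Section 4 contains a perturbation analysis in mean square, and section 5 the convergence proof. In section 6 we pass from two slices to any number. Section 7 deals with local optima.

The contributions are the following.

- For every complex $(R\times R)$ pencil or matrix of norm at most 1, the annealed algorithm reaches backward error $\epsilon$ in $O(R^{12}\epsilon^{-2})$ steps, with probability at least $3/4$ (Theorem 5.3). No assumption is made on eigenvalue gaps, Jordan structure, or regularity.
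- Applied to two slices and followed by ordinary Jacobi steps on all slices, it computes the SGSD under the assumptions of [6], down to twice the noise level. The noise must be inverse polynomially small in a condition number (Theorem 6.1).
- For almost every complex pencil, all local minima of the SGSD cost function are global. This follows from a theorem on polynomial maps with dense image, which also covers the complex CANDECOMP at or above the generic rank (Theorem 7.1).
- The real algorithm of [6] can be trapped for all $R\geqslant3$, on open sets of tensors and starting points (Theorem 7.3). With three slices, spurious local minima exist even over $\mathbb C$ (Theorem 7.4).

Tensors are written as calligraphic letters, matrices as bold capitals, and vectors as italic capitals. A tensor $\mathcal V\in\mathbb C^{R\times R\times K}$, with $R\geqslant2$, is identified with its slices $(\mathbf V_1,\dots,\mathbf V_K)$, and $V_{ij}\in\mathbb C^K$ collects their $(i,j)$ entries. Matrices multiply tensors slice by slice. The operators $\operatorname{low}$ and $\operatorname{upp}$ take the strictly lower and the upper triangular part of each slice. All norms are Frobenius norms. A standard complex Gaussian has density $\pi^{-1}e^{-|z|^2}$. In sections 2–6, the constants in $O(\cdot)$ are absolute.

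## 2. The Jacobi algorithm and its annealed version.

The tensors studied in [6] have, after compression, slices of the form

$$\mathbf V_k=\mathbf U^{(1)}\mathbf D_k\mathbf U^{(2)T},\qquad 1\leqslant k\leqslant K,\tag{2.1}$$

where $\mathbf D_k$ is diagonal and holds row $k$ of a $(K\times R)$ matrix $\mathbf U^{(3)}$. The assumptions are that

(i) $\mathbf U^{(1)}$ is nonsingular,

(ii) $\mathbf U^{(2)}$ is nonsingular,

(iii) no two columns of $\mathbf U^{(3)}$ are collinear.

We call a pair $(\mathbf Q,\mathbf Z)$ of unitary matrices a *frame* and put

$$\mathcal M=\mathbf Q\mathcal V\mathbf Z,\qquad h(\mathbf Q,\mathbf Z)=\|\operatorname{low}\mathcal M\|^2.\tag{2.2}$$

A frame with $h=0$ is an SGSD. In general $\sqrt h$ is the backward error of the frame. An *ordinary Jacobi step* replaces $(\mathbf Q,\mathbf Z)$ by $(\mathbf J\mathbf Q,\mathbf Z\mathbf J')$, where $\mathbf J,\mathbf J'$ are rotations in a plane $(i,j)$ that minimize $h$. The rotations in [6] are real. Ours belong to $SU(2)$, unless stated otherwise.

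There are two cases in which $h$ has a zero for all data:

- the *two-sided case*, $K=2$ (generalized Schur decomposition of a pencil);
- the *one-sided case*, $K=1$ with the constraints $\mathbf Z=\mathbf Q^H$ and $\mathbf J'=\mathbf J^H$ (Schur decomposition of a matrix).

Until the end of section 5 we treat these two cases together.

Unitary Jacobi methods for the one-sided case go back to Greenstadt [8] and Lotkin [14]. Causey [4] gave examples of failure, and Wang [18] studied intrinsic limitations of such procedures. Stewart [17] proposed a variant with adjacent rotations, which Charlier and Van Dooren [5] extended to pencils. Mehl [15] proved local quadratic convergence for suitable pivot orderings. For related tensor problems there are Jacobi algorithms that converge to stationary points [12]. We know of no published bound on the number of unitary Jacobi steps that holds for every matrix.

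Our algorithm draws its rotations at random, favors those with small $h$, and slowly strengthens this preference. This is simulated annealing [11]. It also keeps auxiliary vectors $\mathbf C=[C_1\dots C_R]$, with $C_i\in\mathbb C^K$, that follow the diagonal of $\mathcal M$ and repel each other. Define

$$\Delta(\mathbf C)=\prod_{i<j}\det[C_i\ C_j]\quad\text{(two-sided)},\qquad \Delta(\mathbf C)=\prod_{i<j}(C_i-C_j)\quad\text{(one-sided)}.$$

In the two-sided case, $-\log|\Delta|$ is a barrier for condition (iii). For $s\geqslant0$, let $\rho_s$ be the probability density, with respect to Haar and Lebesgue measure, given by

$$\rho_s(\mathbf Q,\mathbf Z,\mathbf C)\ \propto\ |\Delta(\mathbf C)|^2\exp\Big(-s^2h(\mathbf Q,\mathbf Z)-\sum_i\|C_i-sM_{ii}\|^2\Big).\tag{2.3}$$

> **Algorithm 1. Annealed Jacobi iteration**
>
> In: $\mathcal V$ with $\|\mathcal V\|\leqslant1$, a final value $S>0$, a number of steps $N$.
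>
> Out: a frame $(\mathbf Q,\mathbf Z)$.
>
> 1. Draw the frame from Haar measure, and $\mathbf C$ with density proportional to $|\Delta(\mathbf C)|^2e^{-\|\mathbf C\|^2}$.
> 2. For $l=1,\dots,N$, put $s=lS/N$ and choose uniformly one of the $m=R(R+1)/2$ pairs $i\leqslant j$.
>    - If $i<j$, draw rotations $\mathbf J,\mathbf J'$ in the plane $(i,j)$, with density proportional to $\rho_s(\mathbf J\mathbf Q,\mathbf Z\mathbf J',\mathbf C)$ relative to Haar measure, and apply them.
>    - If $i=j$, redraw $C_i$ from $\rho_s$, conditionally on all other variables.

*Remark* 2. All draws can be made in expected time polynomial in $R$ and $S$.

In a rotation step, the log-density is a polynomial of degree at most 4 on a group of dimension at most 6. Its coefficients are found in $O(R)$ operations from rows and columns $i,j$, and its Lipschitz constant is $O(s^2+s\|\mathbf C\|)$. Dividing the group into cells on which it varies by at most 1 gives a rejection sampler.

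In a step with $i=j$, the vector $G=C_i-sM_{ii}$ has density $|p(G)|^2$ relative to Gaussian measure, where $p$ has degree less than $R$. Expand $p$ in at most $m$ orthonormal monomials $e_a$. Then $|p|^2\leqslant\sum_a|e_a|^2$, which gives a rejection sampler and polynomial bounds on the moments of $C_i$.

In step 1, $\Delta$ is a Vandermonde determinant, so the sequential sampler for determinantal processes [10] applies.

The convergence proof uses two known ideas. Guo, Tao, and Chen [9] showed that annealed Langevin dynamics follows any curve of distributions with small mean square velocity, even if it mixes slowly. Lemma 5.2 is a counterpart for steps that redraw one block of variables. The second idea is that complex Gaussian perturbations make eigenproblems well conditioned in mean square [1, 2]. The factor $|\Delta|^2$ in (2.3) connects the two.

## 3. Annealing and Gaussian perturbation.

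Let $\mathcal T$ have upper triangular slices, with diagonal $T_{ii}=C_i$. For strictly lower triangular $\mathbf X,\mathbf Y$, define

$$\mathbf L(\mathbf X,\mathbf Y)=\operatorname{low}(\mathbf X\mathcal T+\mathcal T\mathbf Y).\tag{3.1}$$

In the one-sided case we always take $\mathbf Y=-\mathbf X$ and regard $\mathbf L$ as acting on $\mathbf X$ alone. In both cases $\mathbf L$ is a square matrix whose entries are linear in $\mathcal T$.

Position $(i,j)$ of (3.1) equals $x_{ij}C_j+y_{ij}C_i$ plus terms whose unknowns lie farther from the diagonal. Hence $\mathbf L$ is block triangular, and

$$\det\mathbf L=\pm\Delta(\mathbf C).\tag{3.2}$$

Put $\mathcal W=\mathbf Q^H\mathcal T\mathbf Z^H$. This tensor does not change under a change of *phases*, $(\mathbf Q,\mathbf Z,\mathcal T)\mapsto(\mathbf D\mathbf Q,\mathbf Z\mathbf D',\mathbf D\mathcal T\mathbf D')$, with $\mathbf D,\mathbf D'$ diagonal and unitary ($\mathbf D'=\mathbf D^H$ in the one-sided case). Modulo phases, every motion of a frame has the form

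$$\dot{\mathbf Q}=\boldsymbol\Omega\mathbf Q,\quad\dot{\mathbf Z}=\mathbf Z\boldsymbol\Lambda,\qquad\boldsymbol\Omega=\mathbf X-\mathbf X^H,\quad\boldsymbol\Lambda=\mathbf Y-\mathbf Y^H,\tag{3.3}$$

and then

$$\mathbf Q\dot{\mathcal W}\mathbf Z=\dot{\mathcal T}-\boldsymbol\Omega\mathcal T-\mathcal T\boldsymbol\Lambda,\qquad\operatorname{low}(\mathbf Q\dot{\mathcal W}\mathbf Z)=-\mathbf L(\mathbf X,\mathbf Y).\tag{3.4}$$

The next lemma is a change of variables that is classical in random matrix theory. We write

$$\mathcal G=\mathcal T-s\mathcal M=\mathbf Q(\mathcal W-s\mathcal V)\mathbf Z,\qquad d=KR^2.$$

**LEMMA 3.1.** *There is a constant $\gamma$, independent of $s$ and $\mathcal V$, such that*

$$\hat\rho_s(\mathbf Q,\mathbf Z,\mathcal T)=\gamma\,|\Delta(\mathbf C)|^2e^{-\|\mathcal G\|^2}$$

*is a probability density. Under $\hat\rho_s$, the tensor $\mathcal W-s\mathcal V$ has $d$ independent standard complex Gaussian entries. Given $\mathcal W$, the frame is uniformly distributed over its Schur frames. The marginal density of $(\mathbf Q,\mathbf Z,\mathbf C)$ is $\rho_s$.*

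*Proof.* Almost every $\mathcal W$ is regular with distinct eigenvalues. It then has $R!$ Schur frames modulo phases, one for each ordering of the eigenvalues. By (3.2) and (3.4), the map $(\mathbf X,\mathbf Y,\dot{\mathcal T})\mapsto\dot{\mathcal W}$ has real Jacobian $|\Delta|^2$. So, modulo phases, $|\Delta|^2\,d\mathbf Q\,d\mathbf Z\,d\mathcal T$ is a constant multiple of the pullback of Lebesgue measure $d\mathcal W$. This proves the first statements. Integrating over the strictly upper part of $\mathcal T$ gives (2.3). □

We denote expectation under $\hat\rho_s$ by $\mathbb E_s$.

## 4. Perturbation analysis in mean square.

By (3.4), $\mathbf L^{-1}$ gives the first-order sensitivity of a Schur frame; compare [6, Theorem 6.4]. It is unbounded, but its mean square under Gaussian perturbation is bounded independently of the data.

**THEOREM 4.1.** *Let $\mathcal W=\mathcal W_0+\tau\mathcal N$, where $\mathcal W_0$ is arbitrary, $\tau>0$, and $\mathcal N$ has independent standard complex Gaussian entries. For a uniformly chosen Schur frame of $\mathcal W$,*

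$$\mathbb E\|\mathbf L^{-1}\|^2\leqslant4R^4/\tau^2.$$

*Proof.* Let $\mathcal H$ have one entry equal to 1 and all others zero. A motion $\dot{\mathcal W}=\mathcal H$ moves the frame according to $\mathbf L(\mathbf X,\mathbf Y)=-\operatorname{low}(\mathbf Q\mathcal H\mathbf Z)$. The $d$ tensors $\mathbf Q\mathcal H\mathbf Z$ form an orthonormal basis, so

$$\|\mathbf L^{-1}\|^2\leqslant\sum_{\mathcal H}(\|\mathbf X\|^2+\|\mathbf Y\|^2).$$

Transposing the slices and reversing the order of the indices exchanges the roles of $\mathbf X$ and $\mathbf Y$. It therefore suffices to show, for each $\mathcal H$, that

$$\mathbb E\|\mathbf Y\|^2\leqslant R(R-1)/\tau^2.\tag{4.1}$$

Call $z$ the entry of $\mathcal W$ selected by $\mathcal H$, and condition on the other entries. In the one-sided case put $\mathbf W_2=\mathbf I$. Almost surely, the pencil is regular with distinct eigenvalues for all but finitely many $z$. Write

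$$\det(\beta\mathbf W_1-\alpha\mathbf W_2)=\prod_{r=1}^R(\beta\alpha_r-\alpha\beta_r),\qquad E_r=\operatorname{adj}(\beta_r\mathbf W_1-\alpha_r\mathbf W_2)F.$$

For a generic fixed vector $F$, the $E_r$ form a basis of eigenvectors outside a finite set of values of $z$. Locally, outside this set, all these quantities can be chosen holomorphic in $z$.

For $1\leqslant j<R$, define

$$u(z)=\binom Rj^{-1}\sum_{r_1<\dots<r_j}\log\|E_{r_1}\wedge\dots\wedge E_{r_j}\|^2.$$

The pairs $(\alpha_r,\beta_r)$ are determined up to order and up to factors with product 1. Each $E_r$ is homogeneous of degree $R-1$ in its pair, and all indices occur equally often in the sum. Hence $u$ is well defined.

For a holomorphic $(R\times j)$ matrix $\mathbf E(z)$ of full rank, with orthogonal projector $\mathbf P$ onto its range, differentiation gives

$$\partial_z\partial_{\bar z}\log\det(\mathbf E^H\mathbf E)=\|(\mathbf I-\mathbf P)\mathbf E'(\mathbf E^H\mathbf E)^{-1/2}\|^2.$$

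If this range is spanned by the first $j$ columns of $\mathbf Z$, the right-hand side equals $\sum_{a>j\geqslant b}|y_{ab}|^2$. Thus $\partial_z\partial_{\bar z}u$ is the average of the latter sum over the $R!$ frames. In particular, $u$ is subharmonic.

The determinant and the adjugate are affine in $z$. Moreover, the product of the norms of $R$ linear forms is at most a constant times the norm of their product. Hence, for some $c$ independent of $z$,

$$\|E_r\|\leqslant c(1+|z|)\|(\alpha_r,\beta_r)\|^{R-1},\qquad\prod_r\|(\alpha_r,\beta_r)\|\leqslant c(1+|z|).$$

It follows that $u(z)\leqslant4j\log(1+|z|)+\text{const}$. So $u$ extends subharmonically over the finite exceptional set, and Jensen's formula bounds its total Riesz mass by $4j$. This means that

$$\int_{\mathbb C}\partial_z\partial_{\bar z}u\ d\operatorname{Re}z\,d\operatorname{Im}z\leqslant2\pi j.$$

The density of $z$ is at most $1/(\pi\tau^2)$, so $\mathbb E\sum_{a>j\geqslant b}|y_{ab}|^2\leqslant2j/\tau^2$. Summation over $j$ gives (4.1). □

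**COROLLARY 4.2.** *Uniformly in $s$ and $\mathcal V$, $\ \mathbb E_s[(1+\|\mathcal G\|^2)^2\|\mathbf L^{-1}\|^2]=O(R^8)$.*

*Proof.* Put $\tau^2=d/(d-1)$. For $x\geqslant0$ we have $(1+x)^2e^{-x}\leqslant O(d^2)e^{-x/\tau^2}$. The normalizing constants of the two Gaussian densities differ by the factor $\tau^{2d}\leqslant4$. Now apply Lemma 3.1 and Theorem 4.1. □

## 5. Convergence of the annealed algorithm.

### 5.1. Splitting the change of distribution.

For $i\leqslant j$, let $\Pi_{ij}$ be the transition operator of step $(i,j)$ at parameter $s$. It is a conditional expectation, and hence an orthogonal projector in $L^2(\rho_s)$. We split $\partial_s\rho_s$ into pieces that can each be produced by a single step.

**LEMMA 5.1.** *Let $\|\mathcal V\|\leqslant1$. For every $s\geqslant0$ there are functions $\psi_{ij}$ such that*

$$\partial_s\rho_s=\rho_s\sum_{i\leqslant j}\psi_{ij},\qquad\Pi_{ij}\psi_{ij}=0,\qquad\sum_{i\leqslant j}\mathbb E_s\psi_{ij}^2\leqslant b^2,\tag{5.1}$$

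*where $b^2=O(R^8)$ does not depend on $s$ or $\mathcal V$. Moreover, $\int|\partial_s^2\rho_s|\leqslant4$.*

*Proof.* Where $\Delta\neq0$, define a vector field $v$ by (3.3) and

$$\mathbf L(\mathbf X,\mathbf Y)=-\operatorname{low}\mathcal M,\qquad\dot{\mathcal T}=\mathcal M+\boldsymbol\Omega\mathcal T+\mathcal T\boldsymbol\Lambda.\tag{5.2}$$

Then $\dot{\mathcal T}$ is upper triangular, and (3.4) gives $\dot{\mathcal W}=\mathcal V$. The flow of $v$ commutes with changes of phases and lifts a translation of $\mathcal W$. By the proof of Lemma 3.1, it preserves $|\Delta|^2\,d\mathbf Q\,d\mathbf Z\,d\mathcal T$. Since $\|\mathcal G\|=\|\mathcal W-s\mathcal V\|$, we obtain

$$\partial_s\hat\rho_s=-\operatorname{div}(\hat\rho_sv).\tag{5.3}$$

By (3.2) and Cramer's rule, $\Delta\mathbf X$ and $\Delta\mathbf Y$ are polynomials in $\mathcal T$ and $\mathcal M$. Hence $\hat\rho_sv$ is smooth everywhere, with Gaussian decay in $\mathcal T$, and (5.3) also holds where $\Delta=0$.

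We group the terms of (5.3) by the variables that they differentiate.

- The terms for the strictly upper part of $\mathcal T$ vanish when that part is integrated out.
- The terms for rotations in the plane $(i,j)$, $i<j$, are written as $\hat\rho_s\hat\psi_{ij}$.
- The terms for $C_i$ are written as $\hat\rho_s\hat\psi_{ii}$.

Put $\psi_{ij}=\mathbb E_s[\hat\psi_{ij}\mid\mathbf Q,\mathbf Z,\mathbf C]$. This gives the first identity in (5.1). The second holds because $\rho_s\psi_{ij}$ is a divergence along the variables that step $(i,j)$ redraws. By Jensen's inequality, it remains to bound the $\hat\psi_{ij}$. We will use

$$\|\operatorname{low}\mathcal M\|\leqslant1,\qquad s\|\operatorname{low}\mathcal M\|=\|\operatorname{low}\mathcal G\|\leqslant\|\mathcal G\|.\tag{5.4}$$

*Rotations.* Let $v_a$ be the real or imaginary part of one of the unknowns in the linear system (5.2). Let $L_a$ be the corresponding row of $\mathbf L^{-1}$, and let $\partial_a$ be the derivative along the corresponding one-parameter group of rotations, with $\mathcal T$ fixed. This group preserves Haar measure, leaves $\mathbf L$ unchanged, and satisfies $\|\partial_a\mathcal M\|\leqslant2$. The contribution of $v_a$ to $\hat\psi_{ij}$ is

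$$-\partial_av_a-2s\,v_a\operatorname{Re}\langle\partial_a\mathcal M,\mathcal G\rangle.$$

By (5.4), its modulus is at most $\|L_a\|(2+4\|\mathcal G\|^2)$. Each plane has at most four such contributions, and each row of $\mathbf L^{-1}$ occurs twice. Corollary 4.2 gives $\sum_{i<j}\mathbb E_s\hat\psi_{ij}^2=O(R^8)$.

*Diagonal vectors.* The tensors $\mathbf X^H\mathcal T$ and $\mathcal T\mathbf Y^H$ have zero diagonal. Hence $\dot C_i=(\mathcal M+\mathbf X\mathcal T+\mathcal T\mathbf Y)_{ii}$. Let $c$ be a component of $C_i$, and let $g$ be the corresponding entry of $\mathcal G$. For a fixed frame, $p=\Delta\dot c$ is a *holomorphic* polynomial in $\mathcal T$. The contribution of $c$ to $\hat\psi_{ii}$ is therefore

$$-2\operatorname{Re}\frac{\partial_c(\hat\rho_s\dot c)}{\hat\rho_s}=-2\operatorname{Re}\frac{\partial_cp-\bar gp}{\Delta}.$$

Every holomorphic polynomial $p(g)$ satisfies

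$$\int_{\mathbb C}|p'-\bar gp|^2e^{-|g|^2}=\int_{\mathbb C}|p|^2e^{-|g|^2}.$$

Indeed, under Gaussian measure the functions $ng^{n-1}-\bar gg^n$ are orthogonal and have squared norm $n!$, like the monomials $g^n$. The factor $|\Delta|^2$ in $\hat\rho_s$ cancels the denominator, so $\mathbb E_s\hat\psi_{ii}^2\leqslant8\,\mathbb E_s\|\dot C_i\|^2$. From $\|\mathcal T\|\leqslant s+\|\mathcal G\|$ and (5.4),

$$\|\dot{\mathbf C}\|\leqslant1+2\|\mathbf L^{-1}\|\,\|\operatorname{low}\mathcal M\|\,\|\mathcal T\|\leqslant1+4\|\mathbf L^{-1}\|\,\|\mathcal G\|.$$

Corollary 4.2 again gives $O(R^8)$.

Finally, $\partial_s^2\hat\rho_s=(\xi^2-2\|\mathcal V\|^2)\hat\rho_s$, where $\xi=2\operatorname{Re}\langle\mathcal V,\mathcal W-s\mathcal V\rangle$ has mean square $2\|\mathcal V\|^2$. This proves the last claim. □

### 5.2. Following the distributions.

**LEMMA 5.2.** *Put $\theta=(mb^2+2)S^2/N$. The total variation distance between $\rho_S$ and the law of the final state of Algorithm 1 is at most $\theta+\sqrt{\theta(1+\theta)}$.*

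*Proof.* Put $\delta=S/N$, and write $\rho^l$ for $\rho_{l\delta}$. Step $l$ has transition operator $P_l=m^{-1}\sum\Pi_{ij}$. It is self-adjoint in $L^2(\rho^l)$, with spectrum in $[0,1]$.

Let $\phi_N$ be the indicator of an event, and define $\phi_{l-1}=P_l\phi_l$. Then $0\leqslant\phi_l\leqslant1$. Put

$$a_l=\int\phi_l\rho^l,\qquad q_l=\int\phi_l^2\rho^l,\qquad e_l=\sum_{i\leqslant j}\int(\phi_{l-1}-\Pi_{ij}\phi_{l-1})^2\rho^l.$$

The event has probability $a_0$ for the algorithm and $a_N$ under $\rho_S$. By Lemma 5.1,

$$\int\Big|\rho^l-\rho^{l-1}-\delta\rho^l\sum_{i\leqslant j}\psi_{ij}\Big|\leqslant2\delta^2.$$

The function $\psi_{ij}$ is orthogonal to every function of $\Pi_{ij}\phi_{l-1}$. Also, $|x^2-y^2|\leqslant2|x-y|$ on $[0,1]$. The Cauchy–Schwarz inequality therefore gives

$$\Big|\int\phi_{l-1}^{\,k}(\rho^l-\rho^{l-1})\Big|\leqslant k\delta b\sqrt{e_l}+2\delta^2,\qquad k=1,2.\tag{5.5}$$

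Since $1-x^2\geqslant2x^2(1-x)$ on $[0,1]$, we also have

$$\int(\phi_l^2-\phi_{l-1}^2)\rho^l\geqslant2\int\phi_{l-1}(\phi_{l-1}-P_l\phi_{l-1})\rho^l=2e_l/m.$$

Together with (5.5) for $k=2$, this yields

$$q_l-q_{l-1}\geqslant2e_l/m-2\delta b\sqrt{e_l}-2\delta^2\geqslant e_l/m-(mb^2+2)\delta^2.$$

Summation gives $\sum_le_l\leqslant m(1+\theta)$.

Next, $\int\phi_l\rho^l=\int\phi_{l-1}\rho^l$, so (5.5) for $k=1$ bounds $|a_l-a_{l-1}|$. Hence

$$|a_N-a_0|\leqslant\delta b\sqrt{Nm(1+\theta)}+2N\delta^2\leqslant\sqrt{\theta(1+\theta)}+\theta.\qquad\square$$

**THEOREM 5.3.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal V$ be any complex $(R\times R)$ pencil (two-sided case) or matrix (one-sided case) with $\|\mathcal V\|\leqslant1$, and let $0<\epsilon<1$. If*

$$S=4R/\epsilon,\qquad N\geqslant c_0R^{12}/\epsilon^2,$$

*then the output of Algorithm 1 satisfies $\|\operatorname{low}(\mathbf Q\mathcal V\mathbf Z)\|\leqslant\epsilon$ with probability at least $3/4$.*

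*Proof.* By (5.4) and Lemma 3.1, $\mathbb E_Sh\leqslant d/S^2\leqslant\epsilon^2/8$. So the event $h>\epsilon^2$ has probability at most $1/8$ under $\rho_S$. Further, $\theta=O(R^{10}S^2/N)$ is at most $1/100$ when $c_0$ is large. The distance in Lemma 5.2 is then below $1/8$. □

*Remark* 3. Success can be checked, so $t$ independent runs reduce the failure probability to $4^{-t}$. The proof also identifies the output. Within total variation distance $O(R^5S/\sqrt N)$, it is a uniformly chosen Schur frame of $\mathcal V+\mathcal N/S$, with $\mathcal N$ standard complex Gaussian. The matrix $\mathbf L$ and the field (5.2) occur only in the analysis.

## 6. CANDECOMP and SGSD.

Now let $K\geqslant2$ be arbitrary. Let $\mathcal V^0$ satisfy (2.1) and (i)–(iii), and suppose that we observe $\mathcal V$ with

$$\|\mathcal V\|\leqslant1,\qquad\|\mathcal V-\mathcal V^0\|\leqslant\sigma.$$

Let $g$ be the smallest modulus of a $(2\times2)$ minor in the first two rows of $\mathbf U^{(3)}$. A unitary mixing of the slices leaves $h$ unchanged, and by (iii) a generic one makes $g>0$. We assume that this has been done. Let $\kappa\geqslant2$ be an upper bound for $1/g$, for the norms of the three factor matrices, and for the norms of the inverses of $\mathbf U^{(1)}$ and $\mathbf U^{(2)}$. Note that $R\leqslant\kappa^2$.

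Without noise, a Schur frame of the first two slices triangularizes all slices; see [7]. With noise, a single pencil can lose accuracy [3]. Ordinary Jacobi steps on all slices bring the residual back to the noise level.

**THEOREM 6.1.** *There is an absolute constant $p$ such that the following holds for $\sigma\leqslant\kappa^{-p}$ and $0<\epsilon<1$. Run Algorithm 1 on $(\mathbf V_1,\mathbf V_2)$, as in Theorem 5.3, with tolerance $\kappa^{-p}$. Continue with ordinary complex Jacobi steps on all $K$ slices, each time in the plane that reduces $h$ most. With probability at least $3/4$, a total of $\kappa^{O(1)}\log(2/\epsilon)$ steps gives*

$$\sqrt h\leqslant\max\{2\sigma,\epsilon\}.$$

*The frame then lies within $\kappa^{O(1)}\max\{\sigma,\epsilon\}$ of an exact SGSD of $\mathcal V^0$.*

*Proof.* Write $x\lesssim y$ for $x\leqslant\kappa^{O(1)}y$. Call a quantity *small* if it is at most $\kappa^{-c}$ for a sufficiently large absolute constant $c$. Put $\mathbf A=\mathbf U^{(1)}$ and $\mathbf B=\mathbf U^{(2)T}$.

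*Step* 1. Suppose that a frame has small backward error $\eta$ for $(\mathbf V_1^0,\mathbf V_2^0)$. We claim that it lies within distance $\lesssim\eta$ of an SGSD of $\mathcal V^0$.

The frame triangularizes $\mathbf A(\mathbf D_k+\mathbf F_k)\mathbf B$, $k=1,2$, for some $\|\mathbf F_k\|\lesssim\eta$. Consider the equations

$$(\mathbf I+\mathbf E)(\mathbf D_k+\mathbf D_k')(\mathbf I+\mathbf E')=\mathbf D_k+\mathbf F_k,\qquad k=1,2,$$

where the $\mathbf D'_k$ are diagonal and $\mathbf E,\mathbf E'$ have zero diagonal. Off the diagonal, their linear part consists of $(2\times2)$ systems whose determinants have modulus at least $g$. So the inverse of the linear part has norm $\lesssim1$, and the contraction principle gives a solution of norm $\lesssim\eta$.

The perturbed pencil thus has distinct eigenvalues and factors $\mathbf A'=\mathbf A(\mathbf I+\mathbf E)$, $\mathbf B'=(\mathbf I+\mathbf E')\mathbf B$. Its deflating subspaces are spanned by columns of $\mathbf A'$ and of $\mathbf B'^{-1}$. Hence $\mathbf Q\mathbf A'$ and $\mathbf B'\mathbf Z$ are upper triangular after a reordering of the terms. The QR factorization near $\mathbf A$ and the RQ factorization near $\mathbf B$ have Lipschitz constants $\lesssim1$. So there is a frame $(\mathbf Q_0,\mathbf Z_0)$ at distance $\lesssim\eta$ for which $\mathbf A_0=\mathbf Q_0\mathbf A$ and $\mathbf B_0=\mathbf B\mathbf Z_0$ are upper triangular. This proves the claim.

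*Step* 2. Let $\mathcal T=\mathbf Q_0\mathcal V^0\mathbf Z_0$, and define $\mathbf L$ by (3.1), now with $K$ slices. Put $\tilde{\mathbf X}=\operatorname{low}(\mathbf A_0^{-1}\mathbf X\mathbf A_0)$ and $\tilde{\mathbf Y}=\operatorname{low}(\mathbf B_0\mathbf Y\mathbf B_0^{-1})$. Then

$$\operatorname{low}\big(\mathbf A_0^{-1}\mathbf L(\mathbf X,\mathbf Y)\mathbf B_0^{-1}\big)=(\tilde{\mathbf X}\mathbf D_k+\mathbf D_k\tilde{\mathbf Y})_{1\leqslant k\leqslant K}.$$

The first two slices determine $\tilde{\mathbf X},\tilde{\mathbf Y}$ through the same $(2\times2)$ systems as before. Further, $\mathbf X=\operatorname{low}(\mathbf A_0\tilde{\mathbf X}\mathbf A_0^{-1})$, and similarly for $\mathbf Y$. So the smallest singular value of $\mathbf L$ is at least $2\lambda$, where $1/\lambda\lesssim1$.

*Step* 3. Consider a frame for which $\sqrt h$ is small and larger than $2\sigma$. Step 1 applies with $\eta\leqslant\sqrt h+\sigma$. After a change of the phases of $(\mathbf Q_0,\mathbf Z_0)$, we can write

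$$\mathbf Q=e^{r\boldsymbol\Omega}\mathbf Q_0,\qquad\mathbf Z=\mathbf Z_0e^{r\boldsymbol\Lambda},$$

with $\boldsymbol\Omega,\boldsymbol\Lambda$ as in (3.3), $\|\mathbf X\|^2+\|\mathbf Y\|^2=1$, and $r>0$ small.

Let $\mathcal E(t)=\operatorname{low}(e^{t\boldsymbol\Omega}\mathbf Q_0\mathcal V\mathbf Z_0e^{t\boldsymbol\Lambda})$. Then

$$\|\mathcal E(0)\|\leqslant\sigma,\qquad\|\mathcal E'(0)\|\geqslant2\lambda-2\sigma,\qquad\|\mathcal E''(t)\|\leqslant4.$$

Hence $\lambda r\leqslant\|\mathcal E(r)-\mathcal E(0)\|\leqslant2\sqrt h$, and

$$\|\mathcal E(r)-r\mathcal E'(r)\|\leqslant\sigma+2r^2\leqslant\tfrac34\sqrt h.$$

The derivative of $\|\mathcal E(t)\|^2$ at $t=r$ is therefore at least $h/(2r)\geqslant\lambda\sqrt h/4$.

It follows that the derivative of $h$ along one of the $2R(R-1)$ elementary rotations has modulus $\gtrsim\sqrt h$. The second derivative along that rotation is $O(1)$. So the best Jacobi step multiplies $h$ by at most $1-\kappa^{-O(1)}$.

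To conclude, suppose that the annealing stage succeeds. Step 1 shows that its output has $\sqrt h\lesssim\kappa^{-p}$ for all $K$ slices, which is small when $p$ is large. Since $h$ does not increase afterwards, Step 3 applies until $\sqrt h\leqslant2\sigma$. A last application of Step 1 gives the distance to an exact SGSD. □

## 7. Local optima.

### 7.1. Complex models that fill the space.

We now return to the cost function without annealing. The first result needs no matrix structure. The maximum principle has been used before to exclude spurious minima for shallow complex networks with quadratic activation [13]. A related statement for almost all complex data, on the existence of best approximations, is proved in [16].

**THEOREM 7.1.** *Let $\mu:\mathbb C^n\to\mathbb C^d$ be a polynomial map with dense image. For almost every $A\in\mathbb C^d$, every local minimizer $X$ of $\|A-\mu(X)\|^2$ satisfies $\mu(X)=A$.*

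*Proof.* We first cover $\mathbb C^d$ by finitely many smooth, locally closed algebraic sets $\mathbb D$ with the following property: if $\mu(X)\in\mathbb D$, then the range of $d\mu_X$ contains the tangent space of $\mathbb D$ at $\mu(X)$. To construct them, take an irreducible variety, starting with $\mathbb C^d$, and split its preimage into smooth pieces. By the algebraic Sard theorem, the property holds on a dense Zariski-open subset of the variety. Continue with the components of the remainder, which have lower dimension.

Let $X$ be a local minimizer with $T=\mu(X)\in\mathbb D$ and $E=A-T\neq0$. Then $E$ is orthogonal to the range of $d\mu_X$. So $\dim\mathbb D<d$, and $(T,E)$ lies in the normal bundle of $\mathbb D$, which has real dimension $2d$. Moreover, $X$ is an interior minimizer on some closed ball $\mathbb B$ with rational center and radius.

Fix $\mathbb D$ with $\dim\mathbb D<d$, and fix $\mathbb B$. Let $\Gamma$ be the set of $(T,E)$ in the normal bundle such that $T\in\mu(\operatorname{int}\mathbb B)$ and

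$$2\operatorname{Re}\langle Y-T,E\rangle\leqslant\|Y-T\|^2\quad\text{for all }Y\in\mu(\mathbb B).\tag{7.1}$$

Condition (7.1) says that $T$ is a point of $\mu(\mathbb B)$ nearest to $T+E$. The set $\Gamma$ is semialgebraic. If it has empty interior in the normal bundle, its dimension is below $2d$, and the points $T+E$ form a null set. There are countably many pairs $(\mathbb D,\mathbb B)$, so it suffices to exclude an interior point $(T_0,E_0)$.

Suppose that there is one. Choose a function $f$, holomorphic near $T_0$ and zero on $\mathbb D$, with $df_{T_0}=\langle\cdot,E_0\rangle$. For $T\in\mathbb D$ near $T_0$ we have $df_T=\langle\cdot,E(T)\rangle$, where $E(T)$ is normal to $\mathbb D$ and close to $E_0$. Hence there is a $c>0$ such that $(T,E(T)+F)\in\Gamma$ for all such $T$ and all normal $F$ with $\|F\|\leqslant c$.

Take $Y\in\mu(\mathbb B)$ near $T_0$, and let $T$ be its nearest point on $\mathbb D$. Then $W=Y-T$ is normal. If $W\neq0$, apply (7.1) with $E=E(T)+cW/\|W\|$. This gives

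$$\operatorname{Re}f(Y)=\operatorname{Re}\langle W,E(T)\rangle+O(\|W\|^2)\leqslant-c\|W\|+O(\|W\|^2)<0.$$

If $W=0$, then $f(Y)=0$.

Let $X_0\in\operatorname{int}\mathbb B$ satisfy $\mu(X_0)=T_0$. We have shown that $\operatorname{Re}(f\circ\mu)$ has a local maximum at $X_0$. By the maximum principle it vanishes near $X_0$. So $\mu$ maps a neighborhood of $X_0$ into $\mathbb D$, and hence all of $\mathbb C^n$ into the closure of $\mathbb D$. This contradicts the density of its image. □

**COROLLARY 7.2.** (a) *For almost every complex pencil (two-sided case) or matrix (one-sided case), every local minimum of $h$ is zero.*

(b) *Fix a tensor format, of any order, and let $R$ be at least its generic complex rank. For almost every complex tensor of that format, every local minimizer of the least-squares cost of an $R$-term CANDECOMP, as a function of the factor matrices, is an exact decomposition.*

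*Proof.* Part (b) follows from the definition of the generic rank.

For (a), use the surjective map $(\mathbf A,\mathcal T,\mathbf B)\mapsto\mathbf A\mathcal T\mathbf B$, with $\mathcal T$ upper triangular. Let $(\mathbf Q,\mathbf Z)$ be a local minimizer of $h$. If $(\mathbf A,\mathbf B)$ is near $(\mathbf Q^H,\mathbf Z^H)$, then QR and RQ factorizations give a nearby frame in which $\mathbf A\mathcal T\mathbf B$ is triangular. Hence $\|\mathcal V-\mathbf A\mathcal T\mathbf B\|^2\geqslant h(\mathbf Q,\mathbf Z)$. So $(\mathbf Q^H,\operatorname{upp}\mathcal M,\mathbf Z^H)$ is a local minimizer, and Theorem 7.1 applies. In the one-sided case, use $(\mathbf A,\mathbf T)\mapsto\mathbf A\mathbf T\operatorname{adj}\mathbf A$. □

### 7.2. Real rotations.

In the real setting of [6], the iteration can be trapped, whatever the order of the pivots.

**THEOREM 7.3.** *Let $R\geqslant3$ and $K\geqslant2$. There are a real tensor satisfying (2.1) and (i)–(iii), a neighborhood of it, and a nonempty open set of real starting frames with the following property. For these real tensors and frames, every sequence of real two-sided plane rotations that does not increase $h$ keeps $h\geqslant1/9$.*

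*Proof.* Put $f_0(x)=\prod_{r=1}^R(x-r)$, $f_1(x)=\prod_{r=1}^R(x+r)$, and $f_\tau=(1-\tau)f_0+\tau f_1$. The companion matrix of $f_\tau$ has the form $\mathbf H+\tau AB^T$, with nonzero real vectors $A,B$.

For real $x$, the difference $|f_1(x)|-|f_0(x)|$ has the sign of $x$. So the real roots of $f_\tau$ are positive if $\tau<1/2$ and negative if $\tau>1/2$. The polynomial $f_{1/2}$ is not $x^R$ and has no nonzero real root, so it has nonreal roots.

By compactness there is a $\delta>0$ with the following property. Suppose that $|\tau|\leqslant2$ and that a matrix within $\delta$ of $\mathbf H+\tau AB^T$ has only real eigenvalues. Then either they are all positive, or they are all negative and $\tau>1/2$.

Extend $A$ and $B$ to real bases, and put

$$\mathbf A=[A\ \ \eta A_2\dots\eta A_R],\qquad\mathbf B=[B\ \ \eta B_2\dots\eta B_R]^T,$$

$$\mathbf V_1=\eta^{-1}\mathbf A^{-1}\mathbf B^{-1},\qquad\mathbf V_2=\mathbf A^{-1}\mathbf H\mathbf B^{-1},\qquad\mathbf V_k=\mathbf 0\quad(k>2).$$

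Since $\mathbf H$ has distinct real eigenvalues, $\mathcal V$ satisfies (2.1) and (i)–(iii). For a real perturbation $(\mathbf E_1,\mathbf E_2)$ of norm at most 2, put $\tau=(\mathbf E_2)_{11}$. As $\eta\to0$, uniformly in the perturbation,

$$\eta\mathbf A(\mathbf V_1+\mathbf E_1)\mathbf B=\mathbf I+O(\eta),\qquad\mathbf A(\mathbf V_2+\mathbf E_2)\mathbf B=\mathbf H+\tau AB^T+O(\eta).$$

Fix $\eta>0$ small enough. Then every real pencil within distance 2 of $(\mathbf V_1,\mathbf V_2)$ has a nonsingular first slice. If it is triangular in a real frame, its eigenvalues are the diagonal ratios of the second slice to the first. These are either all positive or all negative. In the negative case, its distance to $(\mathbf V_1,\mathbf V_2)$ exceeds $1/2$.

Add 1 to the $(1,1)$ entry of $\mathbf V_2$. The resulting pencil has eigenvalues $-\eta,\dots,-R\eta$. Take one of its real Schur frames; for $\mathcal V$, this frame has $h\leqslant1$. The segment from this pencil to the triangular part of $(\mathbf V_1,\mathbf V_2)$ consists of pencils that are triangular in the frame and lie within distance 1. By continuity, the diagonal ratios of $\mathcal M$ are negative.

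These ratios remain negative, and $\sqrt h<3/2$, for all nearby frames and tensors. We take the tensors within distance $1/6$ of $\mathcal V$.

During the iteration, the triangular part of the first two slices stays within $3/2+1/6<2$ of $(\mathbf V_1,\mathbf V_2)$. A step in the plane $(i,j)$ does not change $M_{ll}$ for $l\neq i,j$, and such an $l$ exists because $R\geqslant3$. So one ratio stays negative, and hence all of them do. Therefore $\sqrt h\geqslant1/2-1/6$ at every step. □

### 7.3. Three slices.

Corollary 7.2(a) does not extend to three slices, even under the exact model.

**THEOREM 7.4.** *For $R=5$ and $K=3$, over $\mathbb R$ and over $\mathbb C$, there is a nonempty open set of factor matrices satisfying (i)–(iii) for which $h$ has a positive local minimum.*

*Proof.* Let $\mathbf B$ be the $(3\times3)$ matrix with 2 on the diagonal and 1 elsewhere. For $W=(x_1,x_2,x_3,y_1,y_2,y_3)$, the matrix

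$$\mathbf F(W)=[\mathbf I\ \ \mathbf B]\operatorname{diag}(W)[-\mathbf B\ \ \mathbf I]^T$$

has entries $b_{ij}(y_j-x_i)$. It vanishes only if $W$ is constant.

Suppose that $\mathbf F(W)$ has rank 1, with entries $\alpha_i\beta_j$. The matrix $(\alpha_i\beta_j/b_{ij})=(y_j-x_i)$ is singular, whereas $(1/b_{ij})$ is nonsingular. Hence a row or a column of $\mathbf F(W)$ vanishes. If it is a row, all $y_j$ have a common value $y$, and $\mathbf F(W)=\operatorname{diag}(y-x_i)\mathbf B$. So exactly one $x_i$ differs from $y$. The case of a column is symmetric. Thus $\operatorname{rank}\mathbf F(W)\leqslant1$ if and only if at least five entries of $W$ are equal.

Let $\mathbf U^{(1)}$ consist of the first five columns of $[\mathbf I\ \ \mathbf B]$, with two zero rows appended. Let $\mathbf U^{(2)}=\mathbf I$, and let $\mathbf U^{(3)}$ consist of the first five columns of $[-\mathbf B\ \ \mathbf I]$. Conditions (ii) and (iii) hold. Apart from zero rows, $[\mathbf V_1Z\ \ \mathbf V_2Z\ \ \mathbf V_3Z]$ equals $\mathbf F(Z,0)$. It has rank at most 1 exactly when $Z$ is a multiple of a coordinate vector $E_r$ or of $Z_*=(1,\dots,1)^T$. The first column of $\mathbf Z$ in an SGSD must be such a vector.

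The direction $Z_*$ does occur. Obtain $\mathbf Z$ by orthonormalizing $Z_*,E_1,\dots,E_4$. The slices map the span of its first $j$ columns into a common space of dimension at most $j$. These spaces are nested and grow by at most one dimension at a time, so a suitable $\mathbf Q$ exists.

Let $\mathbb U$ be the compact set of frames for which the first column of $\mathbf Z$ makes an angle of at most $\pi/6$ with the line through $Z_*$. The angle between $Z_*$ and each $E_r$ exceeds $\pi/3$. So $h$ vanishes at an interior point of $\mathbb U$ and is positive on its boundary. For all nearby factor matrices, the minimum of $h$ over $\mathbb U$ is therefore attained in the interior.

Among these factor matrices, take those with $\mathbf U^{(1)}$ nonsingular. By (i) and (iii), the rank condition now forces $\mathbf U^{(2)T}Z$ to have a single nonzero entry. So the direction of $Z$ is close to that of some $E_r$, and $\mathbb U$ contains no SGSD. The interior minimum is positive. □

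## 8. Conclusion.

The real Jacobi algorithm for the SGSD is not globally convergent, even when the CANDECOMP model is exact. With complex rotations, annealing, and a repulsion between the diagonal vectors, a Jacobi algorithm triangularizes every pencil and every matrix to backward error $\epsilon$, with high probability after a few runs. The number of steps is polynomial in $R$ and $1/\epsilon$. Under conditions (i)–(iii) and small noise, this yields the SGSD for any number of slices.

We have not optimized the exponents, analyzed rounding errors, or run numerical experiments, and the bound is far from competitive with the QZ algorithm. The annealing stage uses two slices. Whether all $K$ slices can be annealed together in polynomial time remains open.
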